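# The Complexity of Medians on Symmetric Cones: Two Points versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing the median of $m$ points of a symmetric cone for the divergences built from sandwiched quasi-relative entropies. The Wasserstein barycenter of Gaussian measures is a special case. The weights and the orders of the entropies are arbitrary but fixed. For $m=2$ we give, on every symmetric cone, an iteration whose global linear rate depends on neither the dimension nor the condition number. For $m\ge3$ we reduce the approximate solution of any semidefinite program, given a bound on an optimal solution, to a median of polynomially conditioned positive definite matrices. For rational weights and orders, we then prove that approximating the median of three polynomially conditioned matrices within a small constant relative error is P-complete under NC reductions, whereas the problem for two matrices is in NC.

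## 1. Introduction

A divergence turns the averaging of finitely many points into an optimization problem. One minimizes a weighted sum of divergences from the points and calls the minimizer their *median*. Kum, Lim and Yun [20], extending work of Bhatia, Jain and Lim [10] on matrices, constructed divergences $\Phi_t$ of order $0<t<1$ on every symmetric cone and proved that their medians exist and are unique. For $t=1/2$ and positive definite matrices, the median is the covariance of the Wasserstein barycenter of centered Gaussian measures [2, 23].

A closed formula is known for two points and $t=1/2$. In general one has to iterate. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of the data. The gradient projection method of [20] reaches accuracy $\varepsilon$ in $O(\kappa^{(4-3t)/t}\log(1/\varepsilon))$ steps. For $t=1/2$, Altschuler, Chewi, Gerber and Stromme [5] obtained the factor $\kappa^{5/2}$ for Riemannian gradient descent. The fixed point iteration of [6] and its variants were recently analyzed by Afham [1] and Sra [24]. The case $t=1/2$ is also a semidefinite program [5, Appendix C.3], so interior point methods trade the power of $\kappa$ for a power of the dimension. Can an algorithm avoid both?

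We show that, for fixed weights and orders, the answer changes between two points and three. For two points, logarithmically many steps suffice on every symmetric cone. For three real positive definite matrices, the median problem already contains approximate semidefinite programming with bounded solutions. With rational parameters it is P-complete, even when $\kappa$ is polynomial in the dimension and only a small constant relative error is required. Hence, unless P = NC, no finite precision method solves it in polylogarithmically many rounds of matrix operations.

Altschuler and Boix-Adserà [4] proved that Wasserstein barycenters of many discrete measures are NP-hard. The Gaussian problem is solvable in polynomial time, and its difficulty is of another kind. Exact linear programming is P-hard [12], but in the usual encoding an error can double at every gate, which would force an exponential $\kappa$. We therefore construct an encoding of circuits that tolerates inverse polynomial errors. It borrows low degree fingerprints from interactive proofs [14, 15], expander walks from [3], and moment matrices from [22]. One intermediate step, which expresses linear constraints through unit vectors, is close to a reduction of Bhardwaj, Chen and Narayanan [9] for exact semidefinite feasibility.

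Section 2 states the results, and Section 3 collects the facts we use. Section 4 treats two points. Sections 5 and 6 reduce semidefinite programs to medians of three matrices. Section 7 encodes circuits, Section 8 proves the complexity theorem, and Section 9 ends with a question.

## 2. Problem setting

Let $V$ be a Euclidean Jordan algebra of rank $r$ with identity $e$, symmetric cone $\Omega$ and quadratic representation $P$. We write $\|x\|=(\operatorname{tr}x^2)^{1/2}$, and $\|x\|_\infty$ for the spectral norm. The divergences of [20] are
$$\Phi_t(a,x)=\operatorname{tr}((1-t)a+tx)-\operatorname{tr}\big(P(a^{\frac{1-t}{2t}})x\big)^t .$$
Fix $\mathbf t=(t_1,\dots,t_m)\in(0,1)^m$ and a positive probability vector $\omega=(w_1,\dots,w_m)$. The median of $a_1,\dots,a_m\in\Omega$ is
$$x_*=\arg\min_{x\in\Omega}\varphi(x),\qquad \varphi(x)=\sum_{j=1}^m w_j\Phi_{t_j}(a_j,x).$$
We assume $\alpha e\le a_j\le\beta e$ with $\alpha>0$, and put
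$$\kappa=\frac\beta\alpha,\qquad u_j=\frac{w_jt_j}{\sum_iw_it_i},\qquad q_j=\frac{t_j}{1-t_j},\qquad b_j=a_j^{1/q_j}.$$
The letter $C$ denotes positive constants that depend only on $\mathbf t$ and $\omega$ and may change from line to line.

**Theorem 2.1.** *Let $m=2$ and let $\Omega$ be any symmetric cone. Put $\rho=\min\{1,q_1,q_2\}$ and $\Lambda=1+2\max_j|q_j-1|$. The points $x_k$ produced by the iteration (4.1) satisfy*
$$\|x_k-x_*\|\le(2r\kappa)^C\Big(1-\frac{\rho}{3\Lambda}\Big)^{k/2}\|x_*\|.$$
*Thus $O(\log(2r\kappa/\varepsilon))$ steps give relative error $\varepsilon$. Each step uses a bounded number of spectral decompositions.*

For $m\ge3$ we work with real symmetric matrices. Consider a semidefinite program of order $n$,
$$\mathrm{opt}=\max\{\langle A_0,X\rangle : X\ge0,\ \langle A_\mu,X\rangle=c_\mu\ (1\le\mu\le k)\}.\tag{2.1}$$
We call it *normalized* if the entries of $A_0,\dots,A_k$ lie in $[-1,1]$ and some optimal solution has all diagonal entries at most $1$. Scaling achieves this once a bound on an optimal solution is known.

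Let $E$ be the set of positions $(i,j)$, $i\le j$, that are diagonal or carry a nonzero entry of one of $A_1,\dots,A_k$. Put $s=|E|$. For linear programs and for the Max-Cut relaxation, $s=n$.

**Theorem 2.2.** *Let $m\ge3$, let (2.1) be normalized, let $0<\varepsilon<1$, and put $\Delta=2(s+k)/\varepsilon$. There are matrices $a_1,\dots,a_m$ of order $N\le52s$ and an $n\times N$ matrix $Y$, with*
$$\Delta^{-C}I\le a_j\le CI,\qquad \|Y\|_\infty\le\Delta^C,$$
*such that the positive semidefinite matrix $X=Yx_*Y^T$ satisfies*
$$|\langle A_\mu,X\rangle-c_\mu|\le\varepsilon\quad(1\le\mu\le k),\qquad\langle A_0,X\rangle\ge\mathrm{opt}-\varepsilon .$$
*Moreover, the entries $X_{ij}$, $(i,j)\in E$, agree within $\varepsilon$ with the entries of $(u_1u_2)^{-1/2}x_*$ at $s$ distinct known positions. The matrices $a_j$ and $Y$ are obtained by a bounded number of sums, products and powers of explicit matrices of size $O(s+k)$.*

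Recall that NC consists of the problems solved by uniform circuits of polynomial size and polylogarithmic depth [16]. For rational $\mathbf t$ and $\omega$, consider the following problem.

> $\mathrm{MED}(\varepsilon)$: given an integer $K$ in unary and integer symmetric $N\times N$ matrices with $I\le a_j\le KI$, find a rational symmetric matrix $y$ with $\|y-x_*\|\le\varepsilon\|x_*\|$.

**Theorem 2.3.** *Fix rational $\mathbf t$ and $\omega$.*

1. *For every $m$ and every fixed $\varepsilon>0$, $\mathrm{MED}(\varepsilon)$ is solvable in polynomial time.*
2. *If $m=2$, it is solvable in NC.*
3. *If $m\ge3$, there is $\varepsilon_0=\varepsilon_0(\mathbf t,\omega)>0$ such that $\mathrm{MED}(\varepsilon_0)$ is P-hard under NC reductions, even for $K\le N^C$.*

## 3. Euclidean Jordan algebras and matrix inequalities

We follow [13]. Multiplication by $x$ is denoted by $L(x)$, so $P(x)=2L(x)^2-L(x^2)$. For $x\in\Omega$, the operator $L(x)$ is invertible and is diagonal in the Peirce decomposition of $x$. We write $a\#_tb=P(a^{1/2})(P(a^{-1/2})b)^t$. For symmetric matrices, $L(x)y=(xy+yx)/2$ and $P(x)y=xyx$.

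**Theorem 3.1.** ([20, Section 5 and Corollary 6.3]) *The gradient of $\varphi$ is $\sum_jw_jt_j(e-b_j\#_{1-t_j}x^{-1})$. The median lies in $[\alpha e,\beta e]$ and is the unique solution in $\Omega$ of*
$$\sum_ju_j\,(b_j\#_{1-t_j}x^{-1})=e.\tag{3.1}$$
*If $\beta=1$, the eigenvalues of the Hessian of $\varphi$ on $[\alpha e,\beta e]$ lie between $(2\kappa)^{-C}$ and $(2\kappa)^C$.*

Multiplying all $a_j$ by a positive scalar multiplies $x_*$ by the same scalar.

**Lemma 3.2.** *Let $V_0$ be the subalgebra generated by $e,a_1,a_2$. It has a faithful unital representation by block diagonal real symmetric matrices, in which the trace of $V$ becomes a positive linear combination of the traces of the blocks. The median of $a_1,a_2$ lies in $V_0$.*

*Proof.* The algebra $V_0$ is a direct sum of simple Euclidean Jordan algebras. By the Shirshov–Cohn theorem [17], a Jordan algebra generated by two elements and the identity is special, so no summand is exceptional. By the classification, each summand embeds unitally in an algebra of real symmetric matrices. Associative symmetric bilinear forms on a simple summand are proportional [13, Proposition III.4.1], which gives the claim on traces. Finally, (3.1) has a solution in $V_0$ by Theorem 3.1, and this solution must be $x_*$. □

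For symmetric matrices with spectra in an interval, $\|f(A)-f(B)\|\le\sup|f'|\,\|A-B\|$. Hence a fixed expression in sums, products and powers of positive definite matrices with spectra in $[1/K,K]$ has a Lipschitz constant polynomial in $K$.

**Lemma 3.3.** *If the matrices $a_j,a_j'$ lie in $[\kappa^{-1}I,I]$, their medians satisfy $\|x_*-x_*'\|\le(2\kappa)^C\max_j\|a_j-a_j'\|$.*

*Proof.* Let $\varphi'$ be the objective for the $a'_j$. Strong convexity gives
$$\|x_*-x_*'\|\le(2\kappa)^C\|\nabla\varphi(x_*')\|=(2\kappa)^C\|\nabla\varphi(x_*')-\nabla\varphi'(x_*')\|.$$
Apply the Lipschitz bound to the formula for the gradient. □

We also need two inequalities for $0<q\le1$, positive definite $S,Y$, and $\|U\|_\infty\le1$. They are the Araki–Lieb–Thirring inequality [7] and the operator Jensen inequality [18]:
$$\operatorname{tr}(S^{1/2}YS^{1/2})^q\ge\operatorname{tr}S^qY^q,\qquad (I+U(Y-I)U^T)^q\ge I+U(Y^q-I)U^T.\tag{3.2}$$

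## 4. An algorithm for $m=2$

Equation (3.1) splits $e$ into two positive parts. Every such splitting has the form $(e+v)^{-1}+(e+v^{-1})^{-1}$ with $v\in\Omega$, and we take $v$ as the unknown. Write $v_1=v$, $v_2=v^{-1}$ and $c_j=(u_jb_j)^{1/2}$, and define
$$y_j=P(c_j)(e+v_j),\qquad z_j=u_jP(v_j^{1/2})P(c_j)\,y_j^{\,q_j-1},\qquad \psi(v)=\sum_{j=1}^2\frac{u_j}{q_j}\operatorname{tr}y_j^{\,q_j}.$$
One step of the algorithm is
$$h=L(z_1+z_2)^{-1}(z_2-z_1),\qquad v^+=P(v^{1/2})\exp\frac{h}{2\Lambda}.\tag{4.1}$$
Starting from $v^{(0)}=e$ we obtain iterates $v^{(k)}$. The output is $x_k=x(v^{(k)})$, where
$$x(v)=P(v^{1/2}+v^{-1/2})z_1 .$$

All these elements lie in $V_0$. By Lemma 3.2 we may treat them as matrices and apply trace inequalities block by block.

**Lemma 4.1.** *There is $v_*\in\Omega\cap V_0$ at which $z_1=z_2$ and $x(v_*)=x_*$.*

*Proof.* Let $T_j=b_j\#_{1-t_j}x_*^{-1}$ and $v=v_*=(u_1T_1)^{-1}-e$. By (3.1), $v>0$ and $e+v_j=(u_jT_j)^{-1}$ for both $j$. Hence
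$$y_j=b_j^{1/2}T_j^{-1}b_j^{1/2}=(b_j^{1/2}x_*b_j^{1/2})^{1-t_j}.$$
We have $(v^{1/2}+v^{-1/2})v_j^{1/2}=e+v_j=c_j^{-1}y_jc_j^{-1}$ and $(1+q_j)(1-t_j)=1$. Therefore, for both $j$,
$$P(v^{1/2}+v^{-1/2})z_j=b_j^{-1/2}y_j^{1+q_j}b_j^{-1/2}=x_*. \qquad\square$$

The next lemma bounds each term of $\psi$ from below and from above using the same matrix $Z$. This is why $\kappa$ disappears from the rate. Part (b) is in the spirit of generalized self-concordance [8].

**Lemma 4.2.** *Let $q\in\{q_1,q_2\}$, let $A\ge0$, and let $K$ be an invertible matrix. Put*
$$G(Y)=\tfrac1q\operatorname{tr}(A+KYK^T)^q,\qquad S=A+KK^T,\qquad Z=K^TS^{q-1}K.$$

(a) *For $Y>0$, $\;G(Y)\ge G(I)+\rho^{-1}\operatorname{tr}Z(Y^\rho-I)$.*

(b) *For symmetric $H$ with $\|H\|_\infty\le1$, $\;G(\exp\frac H{2\Lambda})\le G(I)+\frac1{2\Lambda}\operatorname{tr}ZH+\frac1{6\Lambda}\operatorname{tr}ZH^2$.*

*Proof.* (a) If $q\ge1$, convexity gives $G(Y)\ge G(I)+\operatorname{tr}Z(Y-I)$. If $q<1$, put $U=S^{-1/2}K$, which is a contraction. Then
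$$A+KYK^T=S^{1/2}(I+U(Y-I)U^T)S^{1/2},$$
and (3.2) gives $G(Y)\ge G(I)+q^{-1}\operatorname{tr}Z(Y^q-I)$. Both cases imply (a), since $(y^p-1)/p$ increases with $p>0$.

(b) Replace $K$ by $K_\eta=K\exp(\eta H/2)$ in the definitions of $S,Z,U$, and put
$$\mu_i(\eta)=\operatorname{tr}Z_\eta H^i=\operatorname{tr}\big(S_\eta^{q-1}K_\eta H^iK_\eta^T\big).$$
The derivative of $G(\exp\eta H)$ is $\mu_1$. In an eigenbasis of $S_\eta$, with eigenvalues $\sigma_a$, the Daleckii–Krein formula gives
$$\mu_i'=\mu_{i+1}+\sum_{a,b}\ell_{ab}\,(U_\eta HU_\eta^T)_{ab}(U_\eta H^iU_\eta^T)_{ab},\qquad \ell_{ab}=\sigma_a\sigma_b\frac{\sigma_a^{q-1}-\sigma_b^{q-1}}{\sigma_a-\sigma_b}.$$
The number $\ell_{ab}$ is $q-1$ times the mean of $\sigma^q$ between $\sigma_a$ and $\sigma_b$ for the measure $\sigma^{-2}d\sigma$. Thus $|\ell_{ab}|\le|q-1|(\sigma_a^q+\sigma_b^q)$, also when $\sigma_a=\sigma_b$. Moreover,
$$\sum_{a,b}(\sigma_a^q+\sigma_b^q)(U_\eta H^iU_\eta^T)_{ab}^2=2\operatorname{tr}S_\eta^q(U_\eta H^iU_\eta^T)^2\le2\operatorname{tr}S_\eta^qU_\eta H^{2i}U_\eta^T=2\mu_{2i}.$$
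By the Cauchy–Schwarz inequality, $|\mu_i'-\mu_{i+1}|\le2|q-1|\sqrt{\mu_2\mu_{2i}}$.

Since $|\mu_3|,\mu_4\le\mu_2$, we get $\mu_1'\le\Lambda\mu_2$ and $\mu_2'\le\Lambda\mu_2$. Hence $\mu_1'(\eta)\le\Lambda\exp(\Lambda\eta)\mu_2(0)$ for $\eta\ge0$. Integrate twice up to $\eta=1/(2\Lambda)$ and use $\exp(1/2)-3/2<1/6$. □

*Proof of Theorem 2.1.* Let $v\in\Omega\cap V_0$ and $z=z_1+z_2$. From $L(z)(e+h)=2z_2$ and $L(z)(e-h)=2z_1$, tested on eigenvectors of $h$, we obtain $\|h\|_\infty\le1$. Put
$$\gamma=\operatorname{tr}zh^2=\operatorname{tr}(z_2-z_1)h.$$
Apply Lemma 4.2 with $A=c_j^2$ and $K=c_jv_j^{1/2}$, so that $Z=z_j/u_j$. Part (b), with $H=h$ for $j=1$ and $H=-h$ for $j=2$, gives
$$\psi(v^+)\le\psi(v)-\frac{\gamma}{3\Lambda}.\tag{4.2}$$
For $v'=P(v^{1/2})p$ with $p\in\Omega\cap V_0$, part (a) gives
$$\psi(v')-\psi(v)\ge\rho^{-1}\operatorname{tr}\big(z_1(p^\rho-e)+z_2(p^{-\rho}-e)\big).\tag{4.3}$$

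In an eigenbasis of $p$, let $\alpha_i,\beta_i$ be the diagonal entries of $z_1,z_2$. The $i$th term of the last trace is at least
$$-(\sqrt{\alpha_i}-\sqrt{\beta_i})^2\ge-\frac{(\alpha_i-\beta_i)^2}{\alpha_i+\beta_i}.$$
Take $d=\operatorname{diag}\big((\beta_i-\alpha_i)/(\alpha_i+\beta_i)\big)$ in
$$0\le\operatorname{tr}z(h-d)^2=\gamma-2\operatorname{tr}(z_2-z_1)d+\operatorname{tr}zd^2 .$$
This shows that the trace in (4.3) is at least $-\gamma$. Hence $\psi(v)-\psi(v_*)\le\gamma/\rho$, and (4.2) yields
$$\psi(v^{(k)})-\psi(v_*)\le\Big(1-\frac\rho{3\Lambda}\Big)^k\big(\psi(e)-\psi(v_*)\big).\tag{4.4}$$
At $v=v_*$, where $z_1=z_2=:z_*$, inequality (4.3) gives
$$\psi(v')-\psi(v_*)\ge\rho\,\lambda_{\min}(z_*)\,\|\log P(v_*^{-1/2})v'\|^2\ge0.\tag{4.5}$$

Scaling the data does not change the $v^{(k)}$, so assume $\beta=1$. Then $\psi(e)\le Cr$ and $\psi(v)\ge\|v_j\|_\infty^{q_j}/(C\kappa)$. Consequently $v_*$ and all $v^{(k)}$ have spectra in $[(2r\kappa)^{-C},(2r\kappa)^C]$, and $\lambda_{\min}(z_*)\ge(2r\kappa)^{-C}$. On this order interval the map $x(\cdot)$ is $(2r\kappa)^C$-Lipschitz. The theorem follows from (4.4), (4.5) and $\|x_*\|\ge1/\kappa$. □

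For $t_1=t_2=1/2$, the equation $z_1=z_2$ is the Riccati equation $P(v)(u_1^2a_1)=u_2^2a_2$, which gives the formula of [20, Theorem 8.1].

## 5. Three orthonormal systems

Let $l,s\ge1$ and $d=l+2s$. Let $\mathcal E$ be the compact convex set of Gram matrices of families
$$y_1,\dots,y_l,\quad f_1,\dots,f_s,\quad g_1,\dots,g_s,$$
where each $y_i$ is a unit vector and each of the systems $(f_i)$ and $(g_i)$ is orthonormal. These are $l+2$ orthonormality conditions. We first compress them into three.

Fix $0<\theta\le1$, and put $\tau_i=1+i/l$ and $\nu_i=((1+\tau_i)^2-\theta^2\tau_i)^{1/2}$. Regard a matrix $Z\ge0$ of order $N=2l+2s$ as the Gram matrix of vectors $p_i,p_i'$ ($i\le l$) and $f_i,g_i$ ($i\le s$). Let $B_1,B_2,B_3,J$ be the coefficient matrices of the four families
$$(p,f),\qquad(p',g),\qquad\Big(\frac{p_i+\tau_ip_i'}{\nu_i}\Big)_{i\le l},\qquad\Big(\frac{p-p'}\theta,f,g\Big).$$
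Their Gram matrices are $B_jZB_j^T$ and $JZJ^T$. Note that
$$B_1^TB_1+B_2^TB_2=I,\qquad\|B_3\|_\infty\le1,\qquad\theta^2\|J\|_\infty^2=2.$$

**Lemma 5.1.** (a) *If $\Gamma\in\mathcal E$ and $\Gamma\ge4d^4\theta^2I$, there is $Z\ge0$ with $JZJ^T=\Gamma$ and $B_jZB_j^T=I$ for $j=1,2,3$.*

(b) *If $Z\ge0$ and the diagonal entries of the three matrices $B_jZB_j^T$ are within $\zeta$ of $1$, then those of $JZJ^T$ are within $9\zeta/\theta^2$ of $1$.*

*Proof.* (a) Let $(y,f,g)$ have Gram matrix $\Gamma$. We adjoin orthonormal vectors $p_1,\dots,p_l$ with
$$\langle p_i,y_i\rangle=\frac\theta2,\qquad\langle p_i,y_j\rangle=\frac{\theta\tau_i}{\tau_i-\tau_j}\langle y_i,y_j\rangle\quad(i\ne j),$$
$$\langle p_i,f_j\rangle=0,\qquad\langle p_i,g_j\rangle=\theta\langle y_i,g_j\rangle .$$
These numbers form an $l\times d$ matrix $\Xi$ with entries of modulus at most $2l\theta$. Hence $\Xi^T\Xi\le4d^4\theta^2I\le\Gamma$, and such vectors exist by the Schur complement criterion.

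Put $p_i'=p_i-\theta y_i$. Since $\langle p_i,y_j\rangle+\langle p_j,y_i\rangle=\theta\langle y_i,y_j\rangle$ for all $i,j$, the $p_i'$ are orthonormal. They are also orthogonal to the $g_j$. For $i\ne j$,
$$\langle p_i+\tau_ip_i',p_j+\tau_jp_j'\rangle=-\theta\big(\tau_j\langle p_i,y_j\rangle+\tau_i\langle p_j,y_i\rangle\big)=0.$$
Finally, $\langle p_i,p_i'\rangle=1-\theta^2/2$ gives $|p_i+\tau_ip_i'|=\nu_i$.

(b) The claim is clear for $f$ and $g$. For the other entries use
$$|p_i-p_i'|^2=(1+\tau_i^{-1})|p_i|^2+(1+\tau_i)|p_i'|^2-\frac{\nu_i^2}{\tau_i}\Big|\frac{p_i+\tau_ip_i'}{\nu_i}\Big|^2 .$$
The three coefficients have sum $\theta^2$, and their moduli have sum at most $9$. □

Each divergence in the median problem can act as a penalty for one of these three conditions.

**Proposition 5.2.** *Let $m\ge3$ and $0<\varepsilon<1$, and let $D$ be symmetric of order $d$ with $\|D\|_\infty\le1$. There are matrices $a_j$ of order $N$ with $(\varepsilon/d)^CI\le a_j\le CI$, and a matrix $Y$ with $\|Y\|_\infty\le(d/\varepsilon)^C$, such that $\Gamma=Yx_*Y^T$ has the following properties.*

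1. *Its diagonal entries are within $\varepsilon$ of $1$.*
2. *$\langle D,\Gamma\rangle\ge\max_{\mathcal E}\langle D,\cdot\rangle-\varepsilon$.*
3. *For each $i$, the entries of $\Gamma$ and $(u_1u_2)^{-1/2}x_*$ at position $(f_i,g_i)$ differ by at most $\varepsilon$.*

*Proof.* Take $\theta=\varepsilon/(4d^3)$, and put $B_j=B_3$ for $j>3$. Mix a maximizer in $\mathcal E$ with $I$, giving $I$ the weight $\varepsilon/(4d)$. The resulting $\Gamma^0\in\mathcal E$ is optimal within $\varepsilon/2$ and satisfies $\Gamma^0\ge4d^4\theta^2I$. Let $Z^0$ be its lift from Lemma 5.1(a).

Let $c=\min\{u_1,u_2\}$ and $0<\delta\le c/4$. Put $\eta=\delta^{\lceil2/\min_jt_j\rceil}$ and
$$M_0=\sum_ju_jB_j^TB_j,\qquad M=M_0-\delta\theta^2J^TDJ.$$
Then $cI\le M_0\le I$ and $(c/2)I\le M\le2I$. Define
$$b_j=M^{-1/2}(B_j^TB_j+\eta I)M^{-1/2},\qquad a_j=b_j^{q_j},\qquad Y=JM^{-1/2}.\tag{5.1}$$
We have $(\eta/2)I\le b_j\le CI$. By Theorem 3.1, the matrix $Z_*=M^{-1/2}x_*M^{-1/2}$ satisfies $Z_*\le CI$. Also $\Gamma=JZ_*J^T$.

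Substitute $x=M^{1/2}ZM^{1/2}$. Up to a positive factor and an additive constant, $\varphi$ becomes
$$\operatorname{tr}MZ-\sum_j\frac{u_j}{t_j}\operatorname{tr}\big(Z^{1/2}(B_j^TB_j+\eta I)Z^{1/2}\big)^{t_j}.$$
Up to another constant, this equals $\Pi(Z)-\delta\theta^2\langle D,JZJ^T\rangle-R(Z)$, where
$$\Pi(Z)=\sum_ju_j\operatorname{tr}\phi_j(B_jZB_j^T),\qquad\phi_j(\lambda)=\lambda-1-\frac{\lambda^{t_j}-1}{t_j}\ge0,$$
and $R(Z)\ge0$ is the contribution of $\eta$. The term $\eta Z$ raises each eigenvalue by at most $\eta\|Z\|_\infty$. Subadditivity of $\lambda^{t_j}$ therefore gives $R(Z_*)\le Cd\delta^2$.

By continuity, $Z_*$ is a minimizer over all $Z\ge0$. Comparing it with $Z^0$, for which $\Pi(Z^0)=0$, we obtain
$$\Pi(Z_*)+\delta\theta^2\langle D,\Gamma^0-\Gamma\rangle\le Cd\delta^2.$$
It follows that $\langle D,\Gamma\rangle\ge\langle D,\Gamma^0\rangle-Cd\delta/\theta^2$. Since $\theta^2|\langle D,\Gamma^0-\Gamma\rangle|\le Cd$, it also follows that $\Pi(Z_*)\le Cd\delta$.

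On the bounded spectrum of $B_jZ_*B_j^T$ we have $\phi_j(\lambda)\ge(\lambda-1)^2/C$. Thus $\|B_jZ_*B_j^T-I\|\le C\sqrt{d\delta}$. By Lemma 5.1(b), the diagonal of $\Gamma$ is within $C\sqrt{d\delta}/\theta^2$ of $1$.

The coordinates $f_i$ and $g_i$ are eigenvectors of $M_0$ with eigenvalues $u_1$ and $u_2$, and $\|M^{1/2}-M_0^{1/2}\|_\infty\le\sqrt{2\delta}$. So the difference in property 3 is at most $C\sqrt\delta$. All three properties hold for $\delta=\varepsilon^2\theta^4/(C'd)$ with $C'$ a sufficiently large constant. □

## 6. Semidefinite programs

It remains to express the constraints of (2.1) by an objective on $\mathcal E$. We copy each relevant entry of $X$ into an inner product with one common vector. Linear constraints then become linear relations among vectors, which can be penalized.

*Proof of Theorem 2.2.* Write $\langle A_\mu,X\rangle=\sum_E\alpha_{\mu,ij}X_{ij}$ for $\mu\ge1$. Then $|\alpha_{\mu,ij}|\le2$ and $|c_\mu|\le2s$. For $(i,j)\in E$, $\iota\in\{0,1\}$ and $\sigma\in\{\pm1\}^3$, introduce

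- a unit vector $o$ and unit vectors $y^\iota_{ij,\sigma}$;
- vectors $\xi_1,\dots,\xi_n$, $\zeta_{ij}$ and $\pi^\iota_{ij}$, each defined as the sum of two unit vectors of its own;
- two orthonormal systems $(f_{ij})$ and $(g_{ij})$.

Apart from the two systems there are $l=1+2n+22s\le25s$ unit vectors, so $N\le52s$. Put $(f^0_{ij},g^0_{ij})=(o,\zeta_{ij})$ and $(f^1_{ij},g^1_{ij})=(f_{ij},g_{ij})$, and define
$$z^\iota_{ij,\sigma}=\pi^\iota_{ij}+\sigma_1\xi_i+\sigma_2\xi_j+\sigma_3(\sigma_1f^\iota_{ij}-\sigma_2g^\iota_{ij}).$$
Expansion gives
$$\frac18\sum_\sigma\sigma_1\sigma_2|z^\iota_{ij,\sigma}|^2=2\big(\langle\xi_i,\xi_j\rangle-\langle f^\iota_{ij},g^\iota_{ij}\rangle\big).\tag{6.1}$$

Let $\Gamma$ be the Gram matrix of all the unit vectors, including the two systems. The Gram matrix of the $\xi_i$ has the form $X(\Gamma)=Y_0\Gamma Y_0^T$. The residual
$$Q(\Gamma)=\sum_{ij,\iota,\sigma}|2y^\iota_{ij,\sigma}-z^\iota_{ij,\sigma}|^2+\sum_{\mu=1}^k\Big|\sum_E\alpha_{\mu,ij}\zeta_{ij}-c_\mu o\Big|^2$$
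is linear in $\Gamma$. With $\varepsilon'=\varepsilon/(16s)$, define the symmetric matrix $D'$ by
$$\langle D',\Gamma\rangle=\langle A_0,X(\Gamma)\rangle-\frac{10n^2}{\varepsilon'^2}\,Q(\Gamma).$$

We first show that $\max_{\mathcal E}\langle D',\cdot\rangle\ge\mathrm{opt}$. Let $X^*$ be optimal with diagonal at most $1$. Make the following choices in mutually orthogonal subspaces:

- vectors $\xi_i$ with Gram matrix $X^*$;
- the unit vector $o$, with $\zeta_{ij}=X^*_{ij}o$;
- for each $(i,j)$ separately, unit vectors $f_{ij},g_{ij}$ with inner product $X^*_{ij}$.

Then $|z^\iota_{ij,\sigma}-\pi^\iota_{ij}|$ is independent of $\sigma$ and is at most $2$. Choose $\pi^\iota_{ij}$ in a further orthogonal direction so that $|z^\iota_{ij,\sigma}|=2$, and put $y^\iota_{ij,\sigma}=z^\iota_{ij,\sigma}/2$. Every vector of length at most $2$ is a sum of two unit vectors. We obtain a point of $\mathcal E$ with $Q=0$ and $X(\Gamma)=X^*$.

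Choose an integer $D_0$ with $\max\{1,\|D'\|_\infty\}\le D_0\le\Delta^C$. Apply Proposition 5.2 to $D'/D_0$ with accuracy $\varepsilon'/D_0$. We get $\Gamma\ge0$ with diagonal within $\varepsilon'$ of $1$ and $\langle D',\Gamma\rangle\ge\mathrm{opt}-\varepsilon'$. Put $X=X(\Gamma)$. Since $Q\ge0$, we have $\langle A_0,X\rangle\ge\mathrm{opt}-\varepsilon'$.

Realize $\Gamma$ by vectors. Then $|\xi_i|^2\le8$, so $\langle A_0,X\rangle\le8n^2$, while $\mathrm{opt}\ge-n^2$. Hence $Q(\Gamma)\le\varepsilon'^2$. It follows that $\big||z^\iota_{ij,\sigma}|^2-4\big|\le11\varepsilon'$, and (6.1) gives
$$|X_{ij}-\langle o,\zeta_{ij}\rangle|\le6\varepsilon',\qquad|X_{ij}-\langle f_{ij},g_{ij}\rangle|\le6\varepsilon'.\tag{6.2}$$
Taking the inner product of the $\mu$th residual with $o$, we find
$$|\langle A_\mu,X\rangle-c_\mu|\le(\sqrt2+12s+2s)\varepsilon'\le\varepsilon.$$
The claim on the entries of $x_*$ follows from (6.2) and property 3 of Proposition 5.2. The required matrix $Y$ is $Y_0JM^{-1/2}$, and the remaining claims follow from (5.1). □

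## 7. Circuits

Consider a Boolean circuit with nodes $1,\dots,n$. Node $k$ is either a constant or a function of two earlier nodes $k',k''$. Let $\bar y\in\mathbb F_2^n$ be the vector of node values. Computing $\bar y_n$ is P-complete [21]. We may assume $n\ge16$. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb F_2^n$.

**Theorem 7.1.** *From the circuit one can compute in NC a set $S\subset\mathbb F_2^n$ of polynomial size, containing $0$ and $e_n$, and polynomially many linear equations for a symmetric matrix $X$ indexed by $S$. Their coefficient matrices have entries in $[-1,1]$, and the following hold.*

(a) *The equations have a solution $X\ge0$ with unit diagonal.*

(b) *If $X\ge0$ satisfies each equation within $\varepsilon$, then $|(1-X_{0,e_n})/2-\bar y_n|\le6n|S|\varepsilon$.*

The proof uses an approximate indicator of the event that the first $k$ nodes are all correct. Its properties will be certified by sums of squares involving only polynomially many characters.

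Write $\chi_c(z)=(-1)^{c\cdot z}$, and regard each $z_i$ also as a real function with values $0,1$. For $T\subset\mathbb F_2^n$, let $\Sigma(T)$ be the cone of sums of squares of real linear combinations of the $\chi_c$, $c\in T$. It has three elementary properties.

- (Σ1) If $T$ contains a subspace $U$, every nonnegative function of $(c\cdot z)_{c\in U}$ lies in $\Sigma(T)$. Indeed, its square root is a combination of the $\chi_c$, $c\in U$.
- (Σ2) $\Sigma(T)\Sigma(T')\subset\Sigma(T+T')$.
- (Σ3) $\Sigma(T)$ is invariant under translations of $z$.

Let $d=\lceil\sqrt{\log_2n}\,\rceil$ and $h=\lceil\log n/\log d\rceil$. Let $\mathbb F$ be the field whose order is the least power of $4$ that is at least $2dh$. Since $|\mathbb F|=d^{O(1)}$, both $|\mathbb F|^h$ and $|\mathbb F|^d$ are polynomially bounded in $n$.

Identify $1,\dots,n$ with distinct points of a grid $H^h\subset\mathbb F^h$, where $|H|=d$. For $z\in\mathbb F_2^n$, let $\hat z$ be the polynomial of degree less than $d$ in each variable that equals $z_i$ at the point $i$ and vanishes on the rest of the grid. For $p=(\xi,a)\in\mathcal P:=\mathbb F^h\times\mathbb F$, define $c_p\in\mathbb F_2^n$ by
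$$c_p\cdot z=\operatorname{Tr}_{\mathbb F/\mathbb F_2}(a\hat z(\xi)).$$
Let $g_p(z)$ be the indicator of $c_p\cdot z=0$, and let $\bar g$ be the average of the $g_p$.

Put $S_0=\{0,e_1,\dots,e_n\}$. For each axis-parallel line in $\mathbb F^h$, take the span of the $c_{(\xi,a)}$ with $\xi$ on that line. Let $S_1$ be the union of these spans. Each span has at most $|\mathbb F|^d$ elements, because $\hat z$ is determined on the line by $d$ values. So $S_1$ has polynomial size.

**Lemma 7.2.** *For every $i$, $\;z_i(\frac34-\bar g)\in\Sigma(S_0+S_1)$.*

*Proof.* Let $G(\xi)$ be the indicator of $\hat z(\xi)\ne0$. The average of $G$ over an axis-parallel line through $\xi$ is at least $(1-d/|\mathbb F|)G(\xi)$. The difference lies in $\Sigma(S_1)$ by (Σ1).

Start at the grid point $i$, where $G=z_i$, and average over one coordinate after another. Since $(1-d/|\mathbb F|)^h\ge1/2$, we obtain $\operatorname{avg}G-z_i/2\in\Sigma(S_1)$. Now $\operatorname{avg}G=2(1-\bar g)$. Multiply by $z_i=z_i^2$ and use (Σ2). □

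The number $|\mathcal P|$ is a square. Hence $\mathcal P$ carries the explicit $8$-regular Margulis graph. Its symmetric transition matrix $W$ has norm at most $\lambda=5\sqrt2/8$ on vectors of mean zero [19, Theorem 8.2].

Put $\delta=1/(4n+2)$ and choose an integer $\tau=O(\log n)$ with $(121/128)^\tau\le\delta$. Let $S_2$ be the union, over all walks of length $2\tau$, of the spans of the $c_p$ along the walk. It has polynomial size. Let $A(z)$ be the average over these walks of the product of the $g_p(z)$ along the walk.

**Lemma 7.3.** *For every $i$, $\;z_i(\delta-A)\in\Sigma(S_0+S_1+S_2)$.*

*Proof.* Define $v^0_p=g_p$ and $v^{j+1}_p=g_p(Wv^j)_p$, and put $F_j=\operatorname{avg}_p(v_p^j)^2$. Then $F_0=\bar g$ and $F_\tau=A$. For $j\le\tau$, each $v^j_p$ is a combination of characters from $S_2$.

For $v=v^j$ with $j<\tau$, the following three functions lie in $\Sigma(S_1+S_2)$:
$$\operatorname{avg}_p(Wv)_p^2-F_{j+1}=\operatorname{avg}_p\big((1-g_p)(Wv)_p\big)^2,$$
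$$(1-\lambda^2)(\operatorname{avg}v)^2+\lambda^2F_j-\operatorname{avg}_p(Wv)_p^2,$$
$$\bar gF_j-(\operatorname{avg}v)^2=\tfrac12\operatorname{avg}_{p,p'}(g_pv_{p'}-g_{p'}v_p)^2 .$$
The second is a positive semidefinite quadratic form in $v$, and the third identity uses $g_pv_p=v_p$. Combining them gives
$$\big(\lambda^2+(1-\lambda^2)\bar g\big)F_j-F_{j+1}\in\Sigma(S_1+S_2).$$
Multiply by $z_i$ and add $(1-\lambda^2)z_i(\frac34-\bar g)F_j$. By Lemma 7.2 and (Σ2),
$$z_i\big(\tfrac{121}{128}F_j-F_{j+1}\big)\in\Sigma(S_0+S_1+S_2).$$
The functions $z_i(1-F_0)$ and $z_i$ lie in the same cone. Induction on $j$ finishes the proof. □

*Proof of Theorem 7.1.* Let $\pi_k$ set all coordinates after the $k$th to zero, and put
$$S=\bigcup_{k=0}^n\big(\pi_k(S_1+S_2)+S_0+S_0+S_0\big).$$
This set can be listed in NC. One enumerates lines, walks and their spans in parallel, and computes the $c_p$ by Lagrange interpolation in a field of polylogarithmic size.

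For $y\in\mathbb F_2^n$, let $V_k(y)$ be the indicator that $y$ violates the rule at node $k$. Its Fourier expansion $\sum_c\hat V_k(c)\chi_c$ is supported in $S$. Our equations are
$$X_{cc}=1,\qquad X_{c_1c_2}=X_{c_3c_4}\ \text{ if }c_1+c_2=c_3+c_4,\qquad\sum_c\hat V_k(c)X_{0c}=0.$$
The matrix with entries $\chi_c(\bar y)\chi_{c'}(\bar y)$ proves (a).

For (b), put $z=y+\bar y$. Write $F\preceq G$ if $G-F\in\Sigma(S)$. By (Σ3), this has the same meaning in the variables $y$ and $z$. Let $A_k(z)=A(\pi_kz)$, so that $A_0=1$. Substituting $\pi_kz$ in Lemma 7.3 gives
$$z_iA_k\preceq\delta z_i\qquad(i\le k).\tag{7.1}$$

Fix a walk, and let $B_k\in\{0,1\}$ be its contribution to $A_k$. If $z_k=0$, then $B_k=B_{k-1}$. If $z_k=1$, then node $k$ is violated or one of its inputs is wrong. Thus
$$B_{k-1}-B_k\le V_k+(z_{k'}+z_{k''})B_{k-1},\qquad z_i\le z_iB_n+1-B_n,$$
where the input terms are omitted at constant nodes. Property (Σ1) applies to both inequalities. Averaging over walks and using (7.1), we get
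$$A_{k-1}-A_k\preceq V_k+\delta(z_{k'}+z_{k''}),\qquad z_i\preceq\delta z_i+1-A_n .$$
Summation gives
$$z_i\preceq\sum_kV_k+\delta z_i+\delta\sum_k(z_{k'}+z_{k''}).$$
Since $(2n+1)\delta=1/2$, every linear functional $\ell$ that is nonnegative on $\Sigma(S)$ satisfies
$$0\le\ell(z_n)\le\max_i\ell(z_i)\le2\sum_k\ell(V_k).\tag{7.2}$$

Now let $X$ be as in (b). Define $\ell_0$ on the characters $\chi_c(y)$, $c\in S+S$, as follows. Put $\ell_0(1)=1$, put $\ell_0(\chi_c)=X_{0c}$ for $c\in S\setminus\{0\}$, and otherwise use any entry $X_{c'c''}$ with $c'+c''=c$. The matrix $(\ell_0(\chi_{c+c'}))$ is entrywise within $\varepsilon$ of $X$.

Let $\mathbb E$ be the uniform average over $\mathbb F_2^n$, whose moment matrix is $I$. Then $\ell=\ell_0+\varepsilon|S|\,\mathbb E$ is nonnegative on $\Sigma(S)$, and $\ell(V_k)\le3\varepsilon|S|$. By (7.2), $|\ell_0(z_n)|\le6n|S|\varepsilon$. Finally, $|\ell_0(z_n)|=|(1-X_{0,e_n})/2-\bar y_n|$. □

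## 8. Parallel complexity

Iterated matrix products and linear systems are computable in NC [11, 16]. If a symmetric matrix has spectrum in $[1/K,K]$ with $K$ in unary, a fixed rational power of it is computable in NC to polynomially many bits. One truncates the binomial series after polynomially many terms. The exponential of a bounded matrix is treated in the same way.

*Proof of Theorem 2.3.* (1) By Theorem 3.1, the gradient projection map of [20], with a suitable step size, is a contraction with factor $1-(2K)^{-C}$. Polynomially many steps suffice, and rounding errors accumulate at most linearly.

(2) By Theorem 2.1, $O(\log(2NK))$ steps of (4.1) suffice, and each is in NC. The exact iterates lie in an order interval with endpoints $(2NK)^{\pm C}$. On a slightly larger interval, the step and the output map are $(2NK)^C$-Lipschitz. Hence $O(\log^2(2NK))$ bits of precision suffice.

(3) Start from the system of Theorem 7.1 and let $s_0=|S|(|S|+1)/2$. Adjoin $s_0$ new indices $i$ with the equations
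$$X_{ii}+\tfrac12X_{0,e_n}=\tfrac12,$$
and take the objective $A_0=0$. This is a normalized program with $s\le2s_0$. Apply Theorem 2.2 with $\varepsilon=1/(100n|S|)$. Then $n\le N\le104s_0$ and $N^{-C}I\le a_j\le CI$.

For a symmetric $N\times N$ matrix $x$, let $\vartheta(x)$ be the average of the $s_0$ entries of $(u_1u_2)^{-1/2}x$ that correspond to the new diagonal entries. Theorems 2.2 and 7.1 and the Cauchy–Schwarz inequality give
$$|\vartheta(x_*)-\bar y_n|\le0.08,\qquad|\vartheta(x)|\le CN^{-1/2}\|x\|.$$

Using (5.1), compute in NC integer symmetric matrices $\hat a_j$ whose entries are within $1$ of those of $K_0a_j$, where $K_0$ is a sufficiently large fixed power of $N$. Then $I\le\hat a_j\le N^CI$. By Lemma 3.3 and scaling, their median $\hat x$ satisfies $\|\hat x/K_0-x_*\|\le\varepsilon_0$.

Since $\|x_*\|\le C\sqrt N$, every solution $y$ of this instance of $\mathrm{MED}(\varepsilon_0)$ satisfies $\|y/K_0-x_*\|\le C\varepsilon_0\sqrt N$. Thus
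$$|\vartheta(y/K_0)-\bar y_n|\le0.08+C\varepsilon_0,$$
with $C$ independent of $\varepsilon_0$. For a small constant $\varepsilon_0$ the right side is less than $1/3$, so $y$ determines the value of the circuit. □

**Corollary 8.1.** *Let $m\ge3$ and let $\mathbf t,\omega$ be rational. Suppose that an iterative method solves $\mathrm{MED}(\varepsilon_0)$ in $(\log 2NK)^{O(1)}$ steps, each an NC computation on $(NK)^{O(1)}$ bits. Then P = NC.*

*Proof.* The composition of the steps is an NC computation. Apply Theorem 2.3(3). □

The corollary allows Newton steps, preconditioning and matrix powers as well as gradient steps, provided they work at polynomial precision.

## 9. Conclusion

For fixed weights and orders, the condition number can be removed from the linear rate for two points on every symmetric cone. For three positive definite matrices, the median problem contains normalized semidefinite programming to inverse polynomial accuracy. With rational parameters it is P-complete at a small constant relative error. This applies in particular to the Wasserstein barycenter of three Gaussian measures.

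The resulting obstruction to fast algorithms is conditional on P ≠ NC, and the exponents in our reductions are large. The following question therefore remains open.

*For $m=3$, what is the infimum of the exponents $c$ for which the median can be computed in $\kappa^c(\log(N\kappa/\varepsilon))^{O(1)}$ rounds of matrix operations?*
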